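# ON THE SCALARIZATION OF ORDER DC MAPPINGS BETWEEN NORMED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mapping is convex with respect to a closed convex pointed cone $E$ if and only if its compositions with the functionals of the polar cone $E^+$ are convex. In this paper, we ask for which cones the analogous statement is true for DC mappings, i.e., when every continuous $E^+$-weakly DC mapping is order DC. If the domain has dimension at least two and the range space is reflexive, we prove that this happens if and only if the range space is finite dimensional and the cone is solid. The same characterization holds on the real line when the range space has nontrivial type. In contrast, we construct a solid normal cone in $\ell_1$ for which every weakly DC curve is order DC. We deduce that $\ell_p$ admits a normal cone with this scalarization property on $\mathbb R^n$ if and only if $p=\infty$ or $p=n=1$.

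**Keywords.** DC mapping; Linear scalarization; Ordered Banach space; Regular operator.

## 1. INTRODUCTION

Linear scalarization is the usual way of applying Convex Analysis to vector problems. When a Banach space $Y$ is ordered by a closed convex cone $E$, a mapping $F:X\to Y$ is $E$-convex exactly when $\xi\circ F$ is convex for every $\xi$ in the positive polar cone $E^+$. The situation is less clear for DC functions, i.e., differences of continuous convex functions (see [1, 2]). To decompose $F$, it is not enough to decompose each $\xi\circ F$, since the scalar decompositions must depend linearly on $\xi$.

The theory of vector DC mappings is mainly due to Veselý and Zajíček [3–5], who studied the weakly DC, delta convex and order DC mappings. In [4], they compared the last two classes by means of counterexamples in particular ordered spaces. In [5], they proved that delta convex curves are order DC in a large class of Banach lattices, which includes the spaces $L_p$.

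Recently, Huerga, Jiménez and Novo [6], working in reflexive spaces, introduced the $E^+$-weakly DC mappings, for which $\xi\circ F$ is required to be DC only for $\xi\in E^+$. They observed that every order DC mapping is of this type, and that the converse holds for solid cones in $\mathbb R^m$ (see [6, Remarks 3.1(iv) and 3.4(v)]).

This suggests the following question: *for which cones is every $E^+$-weakly DC mapping order DC?* A counterexample for the natural order of a space does not settle it, because both classes change with the cone. As far as we know, the question has not been considered before.

In this paper, we answer it for all closed convex pointed cones in reflexive spaces, provided that $\dim X\ge2$: the space $Y$ must be finite dimensional and $E$ must be solid. In infinite dimensions, we obtain an $E^+$-weakly DC mapping which is not even the sum of an order DC mapping and a delta convex one. If $Y$ has nontrivial type, for instance if it is a Hilbert space, such a mapping already exists on the real line.

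These results recall the Dvoretzky–Rogers theorem [7], and one could expect them to hold in every separable space. We show that they do not. There is a solid normal cone in $\ell_1$ for which every weakly DC curve is order DC, although no normal cone in $\ell_1$ has the corresponding property on the plane. For this cone, every bounded operator from $C[0,1]$ is a difference of positive operators. Among Banach lattices, such a behaviour only occurs in spaces isomorphic to AM-spaces, by a theorem of Cartwright and Lotz [8].

The work is organized in the following way. Section 2 contains the definitions and the known results that we need. In Section 3, we obtain the counterexamples. In Section 4, we construct the cone in $\ell_1$ and classify the classical Banach spaces. Section 5 gives the conclusions and two cases that remain open.

## 2. PRELIMINARIES

Let $X\ne\{0\}$ be a real normed space and $Y$ a real Banach space, with closed unit ball $\mathbb B_Y$. By a cone we always mean a closed convex pointed cone $E\subset Y$. It is *solid* if it has nonempty interior, and *based* if some element of $Y^*$ is strictly positive on $E\setminus\{0\}$. We write

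$$E^+:=\{\xi\in Y^*:\xi(y)\ge0,\ \forall y\in E\},\qquad K:=E^+\cap\mathbb B_{Y^*},\qquad \|y\|_E:=\max_{\xi\in K}|\xi(y)|.$$

The set $K$ is convex and weak* compact, and $\|\cdot\|_E$ is a norm because $E$ is closed and pointed. The cone is *normal* if and only if $Y^*=E^+-E^+$ (see [9]). In that case, $\|\cdot\|_E$ is equivalent to $\|\cdot\|$ by the uniform boundedness principle.

All mappings are supposed to be continuous, and all operators are linear and bounded. The Euclidean norm is denoted by $|\cdot|$. The next notions come from [3–6].

**Definition 2.1.** A mapping $F:X\to Y$ is

(a) *weakly DC* (resp. *$E^+$-weakly DC*) if $\xi\circ F$ is DC for all $\xi\in Y^*$ (resp. $\xi\in E^+$);

(b) *delta convex* (resp. *$E^+$-delta convex*) if there is a continuous convex $\varphi:X\to\mathbb R$ such that $\xi\circ F+\varphi$ is convex for all $\xi\in\mathbb B_{Y^*}$ (resp. $\xi\in K$);

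(c) *order DC* if it is a difference of two $E$-convex mappings or, equivalently, if there is $G:X\to Y$ such that $G\pm F$ are $E$-convex.

For normal cones, the two notions in (a) coincide.

**Definition 2.2.** We say that $E$ has the *scalarization property on $X$* if every $E^+$-weakly DC mapping $F:X\to Y$ is order DC.

We denote by $\mathscr D$ the linear space formed by the differences of two $E^+$-delta convex mappings. It contains the order DC mappings and the delta convex mappings.

**Remark 2.1.** (i) If $F\in\mathscr D$, there exist continuous $G:X\to Y$ and $\varphi:X\to\mathbb R$ such that

$$\xi\circ G+\varphi\pm\xi\circ F\ \text{ are convex},\qquad\forall\xi\in K.\tag{2.1}$$

Indeed, if $F=F_1-F_2$ and $\varphi_l$ corresponds to $F_l$ in Definition 2.1(b), take $G=F_1+F_2$ and $\varphi=2(\varphi_1+\varphi_2)$.

(ii) If $\dim X\ge n$, we can identify $\mathbb R^n$ with the range of a continuous projection $P$ of $X$. If $F:\mathbb R^n\to Y$ is $E^+$-weakly DC and $F\notin\mathscr D$, the same holds for $F\circ P$.

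(iii) If $\dim Y<\infty$, then $E$ has the scalarization property on $X$ if and only if it is solid. If $E$ is solid, it contains a basis of $Y$. The coordinates of an $E^+$-weakly DC mapping in this basis are DC, since $E^+$ spans $Y^*$, and so the mapping is order DC. If $E$ is not solid, take $y\notin E-E$ and $0\ne x^*\in X^*$. Then $x\mapsto x^*(x)^2y$ is weakly DC, but its second differences do not all lie in $E-E$.

We collect some classical results (see [10], and [11, Chapter 9] for the inequality in (c)).

**Proposition 2.1.** (a) (Dvoretzky) *For each $L\in\mathbb N$, every infinite dimensional normed space contains $x_1,\dots,x_L$ with $|a|\le\|\sum_ka_kx_k\|\le2|a|$ for all $a\in\mathbb R^L$.*

(b) (Khintchine) *Distinct Rademacher functions satisfy $\frac12|a|\le\|\sum_ka_kr_k\|_{L_1[0,1]}\le|a|$ for all $a\in\ell_2$.*

(c) *If $Y$ has nontrivial type, then $Y^*$ has some type $\tau>1$. Hence, there is $c>0$ such that $\mathbb E\|\sum_{r=1}^R\zeta_r\|\le cR^{1/\tau}$ for all independent, finitely valued, mean zero random vectors $\zeta_r\in2\mathbb B_{Y^*}$.*

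(d) (Grothendieck, Maurey, Pietsch) *If $Y$ has cotype 2, there is $c>0$ with the following property. For each compact Hausdorff space $\Omega$ and each operator $T:C(\Omega)\to Y$, there is a probability measure $\nu$ on $\Omega$ with $\|T\phi\|\le c\|T\|\|\phi\|_{L_2(\nu)}$ for all $\phi$.*

We recall that superreflexive spaces have nontrivial type, that $\ell_1$ has cotype 2, and that every operator from a Hilbert space to $\ell_1$ is compact.

If $\dim Y=\infty$, we can apply part (a) to $(Y,\|\cdot\|_E)$. For each $L$, this gives $x_1,\dots,x_L\in Y$ and $\xi_1,\dots,\xi_L\in K$ such that

$$|\xi_k(x_k)|\ge1\ \ \forall k,\qquad\qquad\sum_{k=1}^L\xi(x_k)^2\le4\ \ \forall\xi\in K.\tag{2.2}$$

## 3. CONES WITHOUT THE SCALARIZATION PROPERTY

In this section, we first encode a summable sequence of seminorms in a single mapping. A decomposition of that mapping provides affine majorants of the seminorms on $K$. Afterwards, we choose the seminorms so that such majorants cannot exist.

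**Lemma 3.1.** *Let $(p_i)_{i\ge1}$ satisfy $\sum_ip_i(\xi)<\infty$ for all $\xi\in E^+$. Suppose that one of the following conditions holds:*

(a) *$n=1$, and each $p_i$ has the form $p_i(\xi)=(\sum_k\xi(y_{i,k})^2)^{1/2}$, for a finite or infinite sequence $(y_{i,k})_{k\ge1}$ in $Y$;*

(b) *$n=2$, and each $p_i$ has the form $p_i(\xi)=\max_{y\in A_i}|\xi(y)|$, for a nonempty finite set $A_i\subset Y$.*

*Then there is an $E^+$-weakly DC mapping $F:\mathbb R^n\to Y$ with the following property. If $F\in\mathscr D$, there exist $C>0$, $z_i\in Y$ and $c_i\in\mathbb R$ such that the functions $a_i(\xi):=\xi(z_i)+c_i$ satisfy*

$$p_i\le a_i\ \text{ on }K,\qquad\sum_ia_i\le C\ \text{ on }K,\qquad\|z_i\|\le C2^i.\tag{3.1}$$

*Proof.* Let $h_i:=2^{-i-1}$ and $J_i:=[\frac52h_i,\frac72h_i]$. For a function $g$ on $\mathbb R$, put

$$\Delta_ig:=\frac{g(2h_i)-2g(3h_i)+g(4h_i)}{h_i}.$$

If $g$ is convex, then $\Delta_ig=\int\eta_i\,dg''$, where $\eta_i(t):=(1-|t-3h_i|/h_i)_+$. Since $\sum_i\eta_i(t)\le(2-|t|)_+$, we have

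$$\sum_i\Delta_ig\le g(-2)-2g(0)+g(2).\tag{3.2}$$

Moreover, $\eta_i\ge\frac12$ on $J_i$. Thus, if $g\pm f$ are convex and $f''$ is an integrable function on $J_i$, then

$$\Delta_ig\ge\frac12\int_{J_i}|f''|.\tag{3.3}$$

*Case* (a). For each $i$, take distinct Rademacher functions, transfer them affinely to $J_i$, divide them by $h_i$ and extend them by zero. We call them $r_{i,k}$. Their primitives $\rho_{i,k}(t):=\int_0^tr_{i,k}$ vanish outside $J_i$. By choosing high enough frequencies, we can suppose that $\|\rho_{i,k}\|_\infty\|y_{i,k}\|\le2^{-i-k}$. Then the series

$$F(t):=\sum_{i,k}\Big(\int_0^t\rho_{i,k}\Big)y_{i,k}$$

converges uniformly.

Let $\xi\in E^+$. By Proposition 2.1(b), $f_i:=\sum_k\xi(y_{i,k})r_{i,k}$ converges in $L_1$, and $\frac12p_i(\xi)\le\|f_i\|_1\le p_i(\xi)$. Hence, $(\xi\circ F)''=\sum_if_i\in L_1(\mathbb R)$, and $F$ is $E^+$-weakly DC.

If $F\in\mathscr D$, take $G$ and $\varphi$ as in (2.1), and set $z_i:=4\Delta_iG$ and $c_i:=4\Delta_i\varphi$. The first two statements in (3.1) follow from (3.3) and (3.2), applied to $g=\xi\circ G+\varphi$. The third one holds because $G$ is bounded on $[0,1]$.

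*Case* (b). Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(2,4)$ and equal to 1 on $[\frac52,\frac72]$. For $k\ge2$, let

$$b_k(t,s):=4^{-k}\cos(2^k\pi t)\,\chi(t)\,\chi(2^ks).$$

These functions have pairwise disjoint supports, contained in the disc of radius 5, and their Hessians are uniformly bounded. Hence, there is $\theta>0$ such that, for $\gamma(x):=\theta\sqrt{1+|x|^2}$,

$$\lambda\gamma+\sum_k\beta_kb_k\ \text{ is convex whenever }\ \sup_k|\beta_k|\le\lambda.\tag{3.4}$$

For finite sums this follows by comparing Hessians, and the general case follows by uniform convergence.

Choose $k_i\ge2$ with $\max_{y\in A_i}\|y\|\le4^{k_i}$. Let $(y_{i,k})_{k\ge k_i}$ be a sequence in $A_i$ which takes each value of $A_i$ infinitely often. The series

$$F(x):=\sum_ih_i\sum_{k\ge k_i}b_k(x/h_i)\,y_{i,k}$$

converges uniformly. For $\xi\in E^+$, the function

$$\sum_ip_i(\xi)h_i\gamma(x/h_i)=\theta\sum_ip_i(\xi)\sqrt{h_i^2+|x|^2}$$

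is finite and convex. By (3.4), its sum with $\xi\circ F$ is convex. Therefore, $F$ is $E^+$-weakly DC.

Suppose that (2.1) holds, and let $g_\xi:=\xi\circ G+\varphi$, for $\xi\in K$. With $s_{i,k}:=3\cdot2^{-k}h_i$, we have

$$F(t,s_{i,k})=h_i4^{-k}\cos(2^k\pi t/h_i)\,y_{i,k},\qquad\forall t\in J_i.$$

Thus, (3.3) gives $\Delta_ig_\xi(\cdot,s_{i,k})\ge\pi|\xi(y_{i,k})|$. Fix $y\in A_i$ and let $k\to\infty$ along the indices with $y_{i,k}=y$. By continuity, $\Delta_ig_\xi(\cdot,0)\ge\pi|\xi(y)|$. Hence, $z_i:=\Delta_iG(\cdot,0)$ and $c_i:=\Delta_i\varphi(\cdot,0)$ satisfy the first statement in (3.1). The other two follow as in case (a). □

**Lemma 3.2.** *Suppose that* (3.1) *holds. Let $\Lambda\subset\mathbb N$ be finite and $u\in K$. For each $i\in\Lambda$, let $\lambda_i\ge0$, and suppose that there is*

$$u_i\in\operatorname{conv}\{\xi\in K:p_i(\xi)\ge\lambda_i\}\quad\text{with}\quad\|u_i-u\|\le4^{-i}.$$

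*Then $\sum_{i\in\Lambda}\lambda_i\le2C$.*

*Proof.* Since $a_i$ is affine, $\lambda_i\le a_i(u_i)\le a_i(u)+C2^{-i}$. We add these inequalities and use that every $a_i$ is nonnegative on $K$. □

We begin with the case of curves.

**Theorem 3.1.** *Let $\dim Y=\infty$. There exists an $E^+$-weakly DC mapping $F:\mathbb R\to Y$ with $F\notin\mathscr D$ in each of the following cases:*

(a) *$Y$ has nontrivial type;*

(b) *$K$ is norm compact;*

(c) *$Y$ is separable, $E$ is normal, and there is a noncompact operator from $\ell_2$ to $Y$.*

*Proof.* We first show that the next statement holds in cases (a) and (b).

(A) *For all $M\in\mathbb N$ and $\varepsilon>0$, there is $L$ with the following property. Given $\xi_1,\dots,\xi_L\in K$, there exist $u\in K$ and $M$ pairwise disjoint nonempty subsets of $\{1,\dots,L\}$ such that the mean of the $\xi_k$ over each subset is within $\varepsilon$ of $u$.*

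In case (b), cover $K$ by $R$ balls of radius $\varepsilon$ centered in $K$, and let $L=RM$. One of the balls contains $\xi_k$ for $M$ indices, and we take the corresponding singletons.

In case (a), let $L=RM$ and arrange the functionals in $R$ rows of length $M$. Permute each row uniformly at random, independently of the others. Let $u$ be the mean of all the functionals and $u_j$ the mean of the $j$-th column. Subtracting from each entry the mean of its row, we see that $R(u_j-u)$ is a sum of $R$ independent mean zero vectors of norm at most 2. By Proposition 2.1(c),

$$\mathbb E\sum_{j=1}^M\|u_j-u\|\le cMR^{1/\tau-1}.$$

This is less than $\varepsilon$ for large $R$, so (A) holds.

Now, divide $\mathbb N$ into consecutive blocks $\Lambda_m$ with $16^m$ elements, $m\ge1$. For each $m$, let $L$ be given by (A) for $M=16^m$ and $\varepsilon=4^{-\max\Lambda_m}$, and take $x_k,\xi_k$ as in (2.2). Let $(N_i)_{i\in\Lambda_m}$ be the subsets provided by (A), and define

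$$p_i(\xi):=8^{-m}\Big(\sum_{k\in N_i}\xi(x_k)^2\Big)^{1/2},\qquad i\in\Lambda_m.$$

By the Cauchy–Schwarz inequality and (2.2), $\sum_{i\in\Lambda_m}p_i\le2^{1-m}$ on $K$. Hence, Lemma 3.1(a) provides a mapping $F$. Also, $p_i(\xi_k)\ge8^{-m}$ for $k\in N_i$. If $F\in\mathscr D$, Lemma 3.2 gives $16^m8^{-m}\le2C$ for all $m$, which is a contradiction.

In case (c), there are an operator $S:\ell_2\to Y$ and an orthonormal sequence $(e_k)$ with $\inf_k\|Se_k\|>0$. Since $E$ is normal, after multiplying $S$ by a constant we can find $\xi_k\in K$ with $|\xi_k(Se_k)|\ge1$. Since $Y$ is separable, we can suppose that $(\xi_k)$ converges weak* to some $u\in K$. Divide $\mathbb N$ into infinite sets $N_i$, $i\ge1$, and let

$$p_i(\xi):=\frac1i\Big(\sum_{k\in N_i}\xi(Se_k)^2\Big)^{1/2}.$$

The series $\sum_ip_i(\xi)$ converges by the Cauchy–Schwarz inequality. If the mapping of Lemma 3.1(a) belonged to $\mathscr D$, we would have $a_i(u)=\lim_{k\in N_i}a_i(\xi_k)\ge1/i$ for all $i$, contrary to (3.1). □

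On the plane, Lemma 3.1 allows maxima in place of Euclidean norms. This is what we need to reach all reflexive spaces.

**Theorem 3.2.** *Let $\dim Y=\infty$. There exists an $E^+$-weakly DC mapping $F:\mathbb R^2\to Y$ with $F\notin\mathscr D$ in each of the following cases:*

(a) *$Y$ is reflexive;*

(b) *$Y$ has cotype 2 and $E$ is normal.*

*Proof.* (a) By Theorem 3.1(b) and Remark 2.1(ii), we can suppose that $K$ is not norm compact. As $K$ is weakly compact, there exist $\delta>0$ and a sequence $(\xi_k)$ in $K$, weakly convergent to some $u\in K$, with $\|\xi_k-u\|>2\delta$.

Choose $v_k\in\mathbb B_Y$ with $(\xi_k-u)(v_k)>2\delta$. Passing to a subsequence, $(v_k)$ converges weakly to some $v$. The sequence $y_k:=(v_k-v)/\delta$ is weakly null, and

$$\delta\,\xi_k(y_k)=(\xi_k-u)(v_k)-(\xi_k-u)(v)+u(v_k-v).$$

The last two terms tend to zero, so we can suppose that $\xi_k(y_k)\ge1$ for all $k$.

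By Mazur's theorem, there are successive finite sets $N_i\subset\mathbb N$ and points $u_i\in\operatorname{conv}\{\xi_k:k\in N_i\}$ with $\|u_i-u\|\le4^{-i}$. The functions

$$\sigma_i(\xi):=\max_{k\in N_i}|\xi(y_k)|$$

are weak* continuous and uniformly bounded on $K$, and they tend to zero pointwise. By dominated convergence, $(\sigma_i)$ is weakly null in $C(K)$.

We apply Mazur's theorem again, now in $C(K)$. We obtain consecutive finite blocks $\Lambda_m$, covering $\mathbb N$, and numbers $\lambda_i\ge0$ such that

$$\sum_{i\in\Lambda_m}\lambda_i=1,\qquad\sum_{i\in\Lambda_m}\lambda_i\sigma_i\le2^{-m}\ \text{ on }K.$$

Thus, Lemma 3.1(b) applies to $p_i:=\lambda_i\sigma_i$ and provides a mapping $F$. Also, $p_i(\xi_k)\ge\lambda_i$ for $k\in N_i$. If $F\in\mathscr D$, then Lemma 3.2 gives $\sum_i\lambda_i\le2C$, whereas $\sum_i\lambda_i=\infty$.

(b) Divide $\mathbb N$ into consecutive finite blocks $\Lambda_m$ whose sizes $M=M_m$ satisfy $H_M:=\sum_{l=1}^M1/l\ge8^m$. Fix $m$ and take $x_k,\xi_k$ as in (2.2), with $L=M$. Put $\alpha_l:=(Ml)^{-1/2}$ for $1\le l\le M$, and extend this sequence with period $M$. Define

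$$p_i(\xi):=2^{-m}\max_{1\le k\le M}\alpha_{i+k}|\xi(x_k)|,\qquad i\in\Lambda_m.$$

Given $\xi\in K$, let $Q_k$ be the set of those $i\in\Lambda_m$ for which the maximum is first attained at $k$. We have $\sum_{i\in Q_k}\alpha_{i+k}\le2(\#Q_k/M)^{1/2}$, and so

$$\sum_{i\in\Lambda_m}p_i(\xi)\le2^{1-m}\sum_k|\xi(x_k)|\,(\#Q_k/M)^{1/2}\le2^{2-m}.$$

Hence, Lemma 3.1(b) provides a mapping $F$. Suppose that $F\in\mathscr D$.

Let $\mathscr A$ be the space of the functions $\xi\mapsto\xi(z)+c$ on $K$, with the supremum norm. Since $0\in K$ and $E$ is normal, $\mathscr A$ is isomorphic to $Y\oplus\mathbb R$, so it has cotype 2. By (3.1), the operator $t\mapsto\sum_{i\in\Lambda_m}t_ia_i$ from $\ell_\infty(\Lambda_m)$ to $\mathscr A$ has norm at most $C$. By Proposition 2.1(d), there is a probability vector $(\nu_i)_{i\in\Lambda_m}$ such that

$$\Big\|\sum_{i\in\Lambda_m}t_ia_i\Big\|^2\le C_1\sum_{i\in\Lambda_m}\nu_it_i^2,\qquad\forall t,$$

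where $C_1$ does not depend on $m$. Take $t_i=\alpha_{i+k}$ and evaluate at $\xi_k$. Since $a_i(\xi_k)\ge2^{-m}\alpha_{i+k}$, we get

$$4^{-m}\frac{H_M^2}{M^2}\le C_1\sum_{i\in\Lambda_m}\nu_i\alpha_{i+k}^2.$$

The mean of the right-hand side over $k=1,\dots,M$ is $C_1H_M/M^2$. Therefore, $8^m\le H_M\le C_14^m$ for all $m$, which is impossible. □

From Theorems 3.1(a) and 3.2(a) and Remark 2.1(ii)–(iii), we deduce the characterization announced in the Introduction.

**Corollary 3.1.** *Suppose that $Y$ is reflexive and $\dim X\ge2$, or that $Y$ has nontrivial type. Then $E$ has the scalarization property on $X$ if and only if $Y$ is finite dimensional and $E$ is solid.*

**Remark 3.1.** For every cone in every infinite dimensional Banach space, there is an $E^+$-weakly DC curve which is not $E^+$-delta convex. This is the usual Dvoretzky–Rogers argument. Take blocks $\Lambda_m$ with $16^m$ elements, vectors $(x_i)_{i\in\Lambda_m}$ as in (2.2), and $p_i(\xi):=8^{-m}|\xi(x_i)|$. Let $F$ be given by Lemma 3.1(a). If both $F$ and $-F$ were $E^+$-delta convex, (2.1) would hold with $G=0$. The functions $a_i$ would then be constants, with $a_i\ge8^{-m}$ for $i\in\Lambda_m$, contrary to (3.1).

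In particular, the decompositions obtained in the next section cannot always have the form $(F+\varphi q)-\varphi q$ considered in [6, Definition 3.2], since that form implies $E^+$-delta convexity.

## 4. CONES WITH THE SCALARIZATION PROPERTY

We first translate the problem for curves into a problem on operators. For this aim, we use the known identification of DC curves with their second derivatives (see, for instance, [12]). An operator is *regular* if it is a difference of two positive operators.

**Proposition 4.1.** *A normal cone $E$ has the scalarization property on $\mathbb R$ if and only if every operator $T:C[0,1]\to Y$ is regular.*

*Proof.* Suppose that all these operators are regular, and let $F$ be $E^+$-weakly DC. By normality, $(\xi\circ F)''$ is a signed Radon measure for every $\xi\in Y^*$. Take a smooth partition of unity $(\psi_j)_{j\in\mathbb Z}$, with $\psi_j$ supported in $(j-1,j+1)$. For smooth $\phi$, let $T_j\phi:=\int(\psi_j\phi)''F\,dt$. Then

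$$\xi(T_j\phi)=\int\psi_j\phi\,d(\xi\circ F)'',\qquad\forall\xi\in Y^*.$$

By the uniform boundedness principle, $T_j$ extends to an operator on $C[j-1,j+1]$ which satisfies the same formula. By hypothesis, there is an operator $V_j$ such that $V_j\pm T_j$ are positive.

Define $\kappa_j:\mathbb R\to C[j-1,j+1]$ by

$$\kappa_j(t)(s):=(t-s)_+\ \text{ if }j\ge0,\qquad\kappa_j(t)(s):=(s-t)_+\ \text{ if }j<0.$$

These mappings are continuous and convex for the pointwise order. On each bounded interval, only finitely many of them are nonzero. The second derivative of $\xi\circ T_j\circ\kappa_j$ is $\psi_j(\xi\circ F)''$, so $F-\sum_jT_j\circ\kappa_j$ is affine. Thus, for

$$G:=\sum_jV_j\circ\kappa_j,\tag{4.1}$$

the mappings $G\pm F$ are $E$-convex, and $F$ is order DC.

Conversely, let $T:C[0,1]\to Y$ and $F(t):=T((t-\cdot)_+)$. Then $(\xi\circ F)''$ is the measure $T^*\xi$, so $F$ is weakly DC. By hypothesis, $F=F_1-F_2$, with $F_1$ and $F_2$ $E$-convex.

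Extend each $\phi\in C[0,1]$ to a continuous function $\tilde\phi$, affine on $[-1,0]$ and on $[1,2]$, and zero outside $(-1,2)$. For smooth $\phi$, $\tilde\phi''$ is a finite measure, and we set $T^l\phi:=\int F_l\,d\tilde\phi''$, for $l=1,2$. By normality, $\xi\circ F_l$ is DC for all $\xi\in Y^*$, and

$$\xi(T^l\phi)=\int\tilde\phi\,d(\xi\circ F_l)''.$$

As before, $T^l$ extends to $C[0,1]$. This formula shows that $T^l$ is positive and that $T=T^1-T^2$. □

In the next theorem, we adjoin new directions which dominate, one at a time, the operators of a dense list. Recursions of this kind are familiar in Banach space theory (see, for instance, [13]). The point here is that the resulting cone remains normal.

**Theorem 4.1.** (a) *There is a solid, normal and based cone in $\ell_1$ for which every operator $C[0,1]\to\ell_1$ is regular. For this cone, every weakly DC mapping $\mathbb R\to\ell_1$ is order DC.*

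(b) *Every separable Banach space containing a complemented copy of $\ell_1$ has a solid based cone, not necessarily normal, with the scalarization property on $\mathbb R$.*

*Proof.* Every cone in a separable space is based: if $(\xi_j)$ is weak* dense in $K$, then $\sum_j2^{-j}\xi_j$ is strictly positive. So, it is enough to prove the remaining assertions.

(a) *Step 1: the cone.* Let $Z$ be the $\ell_1$-sum of spaces $Z_k=\ell_1$, $k\ge0$, and let $Y:=\mathbb Rq\oplus_1Z$, with $\|q\|=1$. The space $Y$ is isometric to $\ell_1$. We write $Z_{<k}:=Z_0\oplus\dots\oplus Z_{k-1}$, and we denote by $Y'$ the closed span of $q$ and the spaces $Z_k$ with $k\ge1$.

For $k\ge1$, choose integers $M_k$ and operators

$$S_k:\ell_2^{M_k}\to Z_{<k},\qquad\|S_k\|\le\tfrac12,$$

so that, for every $M$, the set $\{S_k:M_k=M\}$ is dense in the ball of radius $\frac12$ of $L(\ell_2^M,Z)$. This is possible because each of these balls has a countable dense subset of operators with range in finitely many summands. We list all of them, inserting zero operators when necessary.

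By Proposition 2.1(a), there are operators

$$W_k:\ell_2^{M_k}\to Z_k,\qquad|a|\le\|W_ka\|\le2|a|.$$

Let $E$ be the closed convex conic hull of the vectors

$$q+z\quad(z\in\mathbb B_Z),\qquad\qquad W_ke_i\pm S_ke_i\quad(k\ge1,\ 1\le i\le M_k),\tag{4.2}$$

where $(e_i)$ denotes the canonical basis. Clearly, $q\in\operatorname{int}E$.

*Step 2: $E$ is pointed and normal.* Given $\xi\in\mathbb B_{Y^*}$, we construct $\eta\in Y^*$ with $\eta\pm\xi\in E^+$. Put $\eta:=0$ on $Z_0$. Suppose that $\eta$ is defined on $Z_{<k}$ and has norm at most 5 there. Let

$$\beta_i:=|\eta(S_ke_i)|+|\xi(S_ke_i)|+|\xi(W_ke_i)|,\qquad1\le i\le M_k.$$

Then

$$|\beta|\le5\|S_k\|+\|S_k\|+\|W_k\|\le5.$$

Hence, the functional $W_ka\mapsto\sum_i\beta_ia_i$ has norm at most 5. We define $\eta$ on $Z_k$ as one of its Hahn–Banach extensions. Since $Z$ is an $\ell_1$-sum, the recursion continues and gives a functional of norm at most 5 on $Z$. Finally, put $\eta(q):=7$.

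Both $\eta+\xi$ and $\eta-\xi$ are nonnegative on all the vectors in (4.2). Therefore, $Y^*=E^+-E^+$, and $E$ is pointed and normal.

*Step 3: operators on $\ell_2^M$.* For each $S:\ell_2^M\to Z$, there is $W:\ell_2^M\to Y'$ such that $\|W\|\le8\|S\|$ and $W\pm S$ are positive for the coordinatewise order.

Indeed, by homogeneity we can suppose that $\|S\|=\frac12$. Successive approximation gives $S=\sum_{j\ge0}2^{-j}S_{k_j}$, with $M_{k_j}=M$. By (4.2), the operator $W:=\sum_{j\ge0}2^{-j}W_{k_j}$ has the required properties.

*Step 4: operators on $C[0,1]$.* Let $T:C[0,1]\to Y$. We can write $T\phi=\mu(\phi)q+T_0\phi$, where $\mu$ is a signed measure and $T_0$ takes values in $Z$. By Proposition 2.1(d), $T_0$ induces an operator $S:L_2(\nu)\to Z$, for some probability measure $\nu$. This operator is compact.

Let $P_m$ be the conditional expectation associated with the $m$-th dyadic partition of $[0,1]$. These are positive orthogonal projections which converge strongly to the identity. By compactness, $\|S-SP_m\|\to0$. Taking differences along a sufficiently sparse subsequence $(m_j)$, we obtain

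$$S=\sum_jS^{(j)}P_{m_j},\qquad\sum_j\|S^{(j)}\|<\infty,$$

where $S^{(j)}$ is defined on the range of $P_{m_j}$. That range is order isometric to some $\ell_2^M$. Let $W^{(j)}$ be given by Step 3 for $S^{(j)}$, and define

$$V\phi:=|\mu|(\phi)\,q+\sum_jW^{(j)}P_{m_j}\phi.$$

Then $V$ is an operator from $C[0,1]$ to $Y'$, and $V\pm T$ are positive. Thus, $T$ is regular, and part (a) follows from Proposition 4.1.

(b) Since $Y'$ is isomorphic to $\ell_1$, we can write the given space as $\tilde Y=Y'\oplus Y''$, with $Y''$ separable. There is an injective operator from $Y''$ to $Z_0=\ell_1$. Together with the identity of $Y'$, it defines an injective operator $U:\tilde Y\to Y$. Then $\tilde E:=U^{-1}(E)$ is a cone, and $q\in\operatorname{int}\tilde E$.

Let $F:\mathbb R\to\tilde Y$ be $\tilde E^+$-weakly DC. Then $U\circ F$ is $E^+$-weakly DC. By Step 4, the corresponding mapping $G$ in (4.1) can be chosen with values in $Y'$. Hence, $U\circ(G\pm F)=G\pm U\circ F$ are $E$-convex, i.e., $G\pm F$ are $\tilde E$-convex. □

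To complete the classification, we need the following simpler example. It relies on Gleason's theorem [14]: every continuous surjection from a compact Hausdorff space onto an extremally disconnected one has a continuous right inverse. The gluing argument follows Hartman [1].

**Proposition 4.2.** *Let $\Omega$ be an extremally disconnected compact Hausdorff space. The natural cone of $C(\Omega)$ has the scalarization property on $\mathbb R^n$, for every $n$.*

*Proof.* The cone is normal, so we consider a weakly DC mapping $F:\mathbb R^n\to C(\Omega)$. Let $D_R$ be the open ball of radius $R\in\mathbb N$ centered at 0. Let $\mathscr G_m$ be the set of convex $m$-Lipschitz functions on $\mathbb R^n$ vanishing at 0, which is compact for locally uniform convergence. The sets

$$\Xi_m:=\{\xi\in C(\Omega)^*:\ g\pm\xi\circ F\text{ are convex on }D_R\text{ for some }g\in\mathscr G_m\}$$

are closed, convex and symmetric. They cover $C(\Omega)^*$, because a finite convex function on $\mathbb R^n$ agrees on $D_R$ with a Lipschitz convex one. By Baire's theorem and homogeneity, some $\Xi_m$ contains the unit ball. Therefore, the compact set

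$$\{(\omega,g)\in\Omega\times\mathscr G_m:\ g\pm F(\cdot)(\omega)\text{ are convex on }D_R\}$$

projects onto $\Omega$. Let $\omega\mapsto(\omega,g_\omega)$ be a continuous right inverse. Then $G_R(x)(\omega):=g_\omega(x)$ defines a Lipschitz $E$-convex mapping $G_R$, and $G_R\pm F$ are $E$-convex on $D_R$.

Put $\lambda_R:=2\sup_{x\in D_{R+2}}\|G_{R+2}(x)\|$ and

$$\Phi_R(x):=\max\big\{0,\ G_{R+2}(x)+\lambda_R(|x|-R+\tfrac12)\mathbf 1\big\}.$$

This mapping is $E$-convex and vanishes for $|x|\le R-1$. It equals the second term of the maximum for $R<|x|<R+2$. Hence, $G:=G_2+\sum_{R\ge1}\Phi_R$ is a locally finite sum, and $G\pm F$ are $E$-convex near every point. Evaluating at each $\omega$, we conclude that they are $E$-convex on $\mathbb R^n$. □

**Corollary 4.1.** *Let $n\ge1$ and $1\le p\le\infty$.*

(a) *The space $\ell_p$ has a normal cone with the scalarization property on $\mathbb R^n$ if and only if $p=\infty$ or $p=n=1$.*

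(b) *The space $L_p[0,1]$ has such a normal cone if and only if $p=\infty$. The spaces $c_0$ and $C[0,1]$ have none.*

(c) *An infinite dimensional closed subspace of $L_1[0,1]$ has a cone, not necessarily normal, with the scalarization property on $\mathbb R$ if and only if it is not reflexive.*

*Proof.* The spaces $\ell_\infty$ and $L_\infty[0,1]$ are order isometric to spaces $C(\Omega)$ as in Proposition 4.2. For $1<p<\infty$, we apply Corollary 3.1. For $\ell_1$, we apply Theorem 4.1(a) if $n=1$, and Theorem 3.2(b) with Remark 2.1(ii) if $n\ge2$. The spaces $L_1[0,1]$ and $C[0,1]$ contain $\ell_2$, and the inclusion of $\ell_2$ in $c_0$ is not compact. Thus, Theorem 3.1(c) and Remark 2.1(ii) cover these three spaces, which proves (a) and (b).

For (c), a nonreflexive closed subspace of $L_1[0,1]$ contains a complemented copy of $\ell_1$ (see [15]), and Theorem 4.1(b) applies. A reflexive one embeds in $L_r$ for some $1<r\le2$ (see [16]). Hence, it has nontrivial type, and Corollary 3.1 applies. □

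## 5. CONCLUSIONS

We studied when the existence of an order DC decomposition can be recognized through the functionals of the polar cone. For a reflexive range space and a domain of dimension at least two, the solid cones in finite dimensional spaces are the only ones for which this is possible. The same is true for curves in spaces of nontrivial type. On the other hand, a suitable normal cone in $\ell_1$ has the property for curves, while no normal cone in $\ell_1$ has it on the plane.

Two cases are not decided by our results. We do not know whether a reflexive space without nontrivial type can have a cone with the scalarization property on $\mathbb R$. Nor do we know whether some infinite dimensional separable space, necessarily nonreflexive, has such a cone on $\mathbb R^2$.
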